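# A Sharp Threshold for Feature Collapse in Bayesian Deep Q-Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian deep Q-network (BDQN) explores by sampling its last layer from a Gaussian posterior, and it trains its features by backpropagating through the same samples. We ask whether the exploration survives when this training is carried to completion. It can fail even with episodes of length one. The features of all states can collapse onto a single ray, after which the agent ignores the state and suffers linear regret. This happens although every state-action pair is tried infinitely often and every empirical mean converges to the truth.

We determine the threshold for this collapse. Each action has an explicit index $\kappa$, independent of the hyperparameters and of the reward noise. For positive mean rewards, permanent collapse has positive probability if some index is below $1/2$, and probability zero if all are above $1/2$. With two states, two actions and positive rewards, the same threshold separates linear from logarithmic regret. We also give instances on which failure has probability arbitrarily close to one, and show that training to any local optimum has worst-case regret $\Omega(T/\log T)$.

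## 1 Introduction

Thompson sampling needs a posterior distribution, and posteriors over deep networks are intractable. A popular compromise is to be Bayesian about the last layer only. Azizzadenesheli and Anandkumar (2018) use it to design BDQN, which keeps one Bayesian linear regression per action on top of a shared feature network. Their regret analysis takes the features as given. Their algorithm learns the features, by gradient steps on the squared loss of the *sampled* weights.

The posterior therefore shapes the features, and the features shape the next posterior. We ask: **if this loop is trained to completion, does BDQN still learn the optimal policy?**

The answer depends on a comparison of two logarithms. The feature step ascends the marginal likelihood, which charges $\frac12\log t$ for each feature direction seen by an action that has been played about $t$ times. This is the Occam penalty of Schwarz (1978). Since the features are shared, the penalty applies even if only a rarely played action needs the direction. Thompson sampling plays such an action of order $\log t$ times, the rate of Lai and Robbins (1985). So the evidence for a missing feature grows at the same order as its penalty, and the constants decide whether the feature is ever learned.

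**Contribution 1 – The collapse threshold:** For any finite numbers of states and actions, we characterize when the features can collapse permanently, up to the boundary case $\kappa=1/2$ (Theorem 1). For two actions, the condition is that the advantage of one action makes an angle below $\arctan(1/\sqrt2)\approx35.3^\circ$ with its value.

**Contribution 2 – From collapse to regret:** For two states and two actions with positive rewards, we rule out every other failure above the threshold. The regret is then logarithmic almost surely (Theorem 2).

**Contribution 3 – Failure with high probability:** On a deterministic two-state problem, the regret is linear with probability as close to one as we like. Local optimization fails on it for exponentially long (Theorem 3).

**Comparison:** Earlier failures of BDQN rely on long horizons (Osband et al., 2018; Janz et al., 2019). At horizon one, last-layer exploration has $\tilde O(\sqrt T)$ regret when the network stays near its initialization (Xu et al., 2022). Marginal likelihood training is known to over-correlate features on a fixed data set (Ober et al., 2021). We are not aware of an earlier threshold for such collapse when the learner collects its own data.

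Our results concern an idealization of BDQN that keeps all data and optimizes the features exactly. They do not cover minibatch noise or a finite replay buffer.

## 2 Fully Trained BDQN

### 2.1 Preliminaries

There are $S\ge2$ states and $A\ge2$ actions, and episodes have length one. The states $x_t$ are i.i.d. from a distribution $p$ with full support. The rewards of action $a$ in state $x$ are i.i.d. and integrable, with mean $\mu_a(x)\ge0$. We assume that the vectors $\mu_a\in\mathbb R^S$ are pairwise linearly independent. The regret is
$$\mathrm{Reg}_T=\sum_{t\le T}\Big(\max_a\mu_a(x_t)-\mu_{a_t}(x_t)\Big).$$

The features form a table $\Phi\in\mathbb R^{S\times d}$ with one row per state, where $d\ge A$. We assume that the network can express every table. BDQN uses the prior $\mathcal N(0,\sigma^2I)$ for the weights of each action, and a Gaussian likelihood with variance $\sigma_\epsilon^2$. By rescaling rewards and features, we take $\sigma=\sigma_\epsilon=1$.

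Before episode $t$, let $n_{xa}$ be the number of plays of $a$ in $x$, and let $m_a(x)$ be their mean reward. Put $n_a=\sum_xn_{xa}$, $N_a=\mathrm{diag}(n_{xa})_x$ and $\langle f,g\rangle_N=f^\top Ng$. The posterior of the weights $w_a$ is $\mathcal N(\bar w_a,C_a)$, where
$$G_a=\Phi^\top N_a\Phi,\qquad C_a=(I+G_a)^{-1},\qquad \bar w_a=C_a\Phi^\top N_am_a .$$
We write $Q_a=\Phi w_a$ and $\bar Q_a=\Phi\bar w_a$.

### 2.2 The feature update

Up to a constant, the squared loss on the data is $\sum_a\|m_a-\Phi w_a\|_{N_a}^2$. BDQN descends it in $\Phi$ with the sampled weights held fixed. Define $F=\sum_aF_a$ by
$$F_a(\Phi)=\log\det(I+G_a)+\min_w\big\{\|m_a-\Phi w\|_{N_a}^2+\|w\|_2^2\big\}.\tag{1}$$
The minimum is attained at $\bar w_a$. Up to a constant, $F$ is $-2$ times the log marginal likelihood. The next lemma is a case of Fisher's identity, which underlies the EM algorithm (Dempster et al., 1977).

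**Lemma 1.** *The posterior expectation of the BDQN feature gradient is*
$$\nabla F=2\sum_aN_a\big(\Phi(\bar w_a\bar w_a^\top+C_a)-m_a\bar w_a^\top\big).\tag{2}$$
*Every stationary point satisfies*
$$\sum_a(I-C_a)=\sum_a\bar w_a\bar w_a^\top .\tag{3}$$

Alternating posterior updates with feature steps is thus a stochastic method for minimizing $F$. We study the agent that completes this minimization.

**Algorithm 1 (Fully trained BDQN).** In each episode $t$:

1. Choose a minimizer $\Phi$ of $F$, by any measurable rule.
2. Draw $w_a\sim\mathcal N(\bar w_a,C_a)$ independently for each action.
3. Observe $x_t$. If this is the $j$-th visit to $x_t$ with $j\le A$, play action $j$. Otherwise play $\arg\max_aQ_a(x_t)$, breaking ties uniformly.

A minimizer exists because $F$ is continuous and coercive in the rows of visited states and does not depend on the other rows. The forced visits in step 3 give the agent data on every pair.

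## 3 The Collapse Threshold

Call $\Phi$ *collapsed* if $\Phi=vu^\top$ with $u\ne0$ and $v>0$ entrywise. The sampled greedy action is then the same in every state.

Let $\langle f,g\rangle_p=\sum_xp(x)f(x)g(x)$. The component along $\mu_a$ of the advantage of $a$ over $b$ is
$$\gamma_{ab}=\frac{\langle\mu_a-\mu_b,\mu_a\rangle_p}{\|\mu_a\|_p}.$$
If $\gamma_{ab}>0$ for all $b\ne a$, define
$$\kappa_a=\max\Big\{\sum_{b\ne a}\frac{\langle\mu_b,f\rangle_p^2}{\gamma_{ab}^2}\ :\ \|f\|_p=1,\ \langle f,\mu_a\rangle_p=0\Big\}.$$
Otherwise put $\kappa_a=\infty$. For two actions, a finite $\kappa_a$ is the squared tangent of the angle between $\mu_a-\mu_b$ and $\mu_a$.

We say that the agent *locks onto* $a$ if $\Phi$ is collapsed for all large $t$ and
$$\frac{n_{xb}}{\log t}\to\frac{2p(x)}{\gamma_{ab}^2}\qquad\text{for all }x\text{ and all }b\ne a.$$

**Theorem 1 (Collapse).**

*(i) If $\mu_a>0$ entrywise and $\kappa_a<1/2$, then Algorithm 1 locks onto $a$ with positive probability.*

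*(ii) Almost surely, if $\Phi$ is collapsed for all large $t$, then Algorithm 1 locks onto an action with $\kappa_a\le1/2$.*

*See Appendix B for the proof.*

A locked agent has linear regret unless $a$ is optimal in every state. Yet all of its counts diverge, so its own data identify the optimal policy. The best additional feature would gain about $\kappa_a\log t$ in log likelihood and lose $\frac12\log t$ to the Occam penalty.

The index is unchanged when the rewards are rescaled. Hence no constant choice of $\sigma$, $\sigma_\epsilon$ or $d$ removes the failure. The theorem includes the case in which the Gaussian likelihood is exactly correct.

**Theorem 2 (Regret).** *Let $S=A=2$. Suppose that rewards are almost surely positive and that action $x$ is the unique optimal action in state $x$. Almost surely, either $\mathrm{Reg}_T=O(\log T)$ or $\mathrm{Reg}_T/T$ has a positive limit. The second alternative has positive probability if $\min(\kappa_1,\kappa_2)<1/2$, and probability zero if $\min(\kappa_1,\kappa_2)>1/2$.*

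*See Appendix C for the proof.*

## 4 Examples and a Remedy

**A critical frequency.** Let $\mu_1=(\frac12,\frac12)$ and $\mu_2=(\frac14,\frac34)$, with positive rewards, and let state 2 have probability $\delta<1/2$. Then $\kappa_1=4\delta(1-\delta)/(1-2\delta)^2$ and $\kappa_2\ge4$. The threshold is
$$\delta^*=\tfrac12\big(1-\sqrt{2/3}\big)\approx0.092.$$
For $\delta>\delta^*$ the regret is logarithmic almost surely. For $\delta<\delta^*$ the expected regret is linear.

**An action that is never optimal.** Take $S$ equally likely states. For each state there is an action with mean $1$ there and $0$ elsewhere. One more action has mean $s\in(1/S,1)$ everywhere, and its index is $1/(S(s-1/S)^2)$. The agent can therefore lock onto it whenever $s>1/S+\sqrt{2/S}$. With 18 actions, it can settle for 41% of the optimal reward. This fraction tends to zero as $S$ grows.

**Failure with high probability.** Collapse does not require unlikely data.

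**Theorem 3.** *Take deterministic rewards $\mu_1=(\frac12,\frac12)$ and $\mu_2=(0,1)$, and let state 2 have probability $\delta$. For every $\eta\in(0,1)$ there is $c>0$ such that the following hold for all $\delta\le c$.*

*(i) Let step 1 return arbitrary local minimizers. With probability at least $1-\eta$, action 2 is played in state 2 at most once during the first $e^{c/\delta}$ episodes.*

*(ii) With global minimizers, $\mathrm{Reg}_T/T\to\delta/2$ with probability at least $1-\eta$.*

*See Appendix D for the proof.* Taking $\eta=1/2$ and $\delta=c/\log T$ in (i) gives expected regret $\Omega(T/\log T)$ for every rule that selects local minimizers.

Theorems 1(i) and 3(ii) also hold for features constrained to be nonnegative, as after a ReLU. On the histories used in their proofs, the unconstrained minimizers are zero or collapsed. Such a table is nonnegative after a rotation of $\mathbb R^d$, so every constrained minimizer is also an unconstrained one.

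**Frozen features.** Suppose we append fixed features that are linearly independent across states. Then $\Phi\Phi^\top\succeq\lambda_0I$ for some $\lambda_0>0$, however the other features are trained. A routine argument restores the usual guarantee.

**Proposition 1.** *Suppose each state has a unique optimal action. Replace step 1 by any rule with $\Phi\Phi^\top\succeq\lambda_0I$. Then almost surely $\limsup\mathrm{Reg}_T/\log T\le\sum2/\Delta_{xa}$, where the sum runs over suboptimal pairs and $\Delta_{xa}=\max_b\mu_b(x)-\mu_a(x)$.*

*See Appendix D for the proof.*

## 5 Related Work

Osband et al. (2018) and Janz et al. (2019) study the failure of methods such as BDQN to explore over long horizons. That difficulty is absent here, since the regression targets are the rewards themselves. The regret bounds of Azizzadenesheli and Anandkumar (2018) concern fixed features, and our results do not bear on them.

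For contextual bandits, Riquelme et al. (2018) found last-layer Thompson sampling to be a strong baseline. They train the features with a point estimate of the last layer, which is a different objective from (1). Xu et al. (2022) prove $\tilde O(\sqrt T)$ regret for an optimistic variant in the neural tangent regime, with width polynomial in $T$. We study the opposite regime, in which the features move freely.

The closest work is on supervised learning. Ober et al. (2021) identify the log-determinant term as a cause of over-correlation in deep kernel learning. Van Amersfoort et al. (2021) study the resulting feature collapse, and Thakur et al. (2020) show that trained neural linear bases underestimate uncertainty away from the data. The observation that marginal likelihood training degrades features is theirs. We determine when the data gathered by Thompson sampling can undo it. Elliott et al. (2026) study a tradeoff between complexity and regret in posteriors over policies, in which more data eventually favors the better policy. Below our threshold it need not.

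Bull (2011) shows that expected improvement with estimated kernel parameters may never find the optimum. Phan et al. (2019) obtain linear regret from small errors in posterior inference. In Theorem 1, inference given the features is exact and no pair is abandoned. The remedy in Proposition 1 is in the spirit of the untrained prior networks of Osband et al. (2018).

## 6 Conclusion

Backpropagating through sampled weights makes BDQN an empirical Bayes method. When it is fully trained, its Occam penalty can permanently outweigh the evidence that its exploration supplies, and we have located the threshold for this.

The case $\kappa=1/2$ remains open. So does the classification of partial collapse with more than two states. It would also be useful to know how much gradient noise prevents collapse, since Ober et al. (2021) observe that minibatching mitigates the supervised version of the problem.

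## References

- Azizzadenesheli, K. and Anandkumar, A. (2018). Efficient exploration through Bayesian deep Q-networks. arXiv:1802.04412.
- Bull, A. (2011). Convergence rates of efficient global optimization algorithms. *JMLR*.
- Dempster, A., Laird, N. and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*.
- Elliott, C., Urdshals, E., Quarel, D., Farrugia-Roberts, M. and Murfet, D. (2026). Stagewise reinforcement learning and the geometry of the regret landscape. arXiv:2601.07524.
- Janz, D. et al. (2019). Successor uncertainties: exploration and uncertainty in temporal difference learning. *NeurIPS*.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- Ober, S., Rasmussen, C. and van der Wilk, M. (2021). The promises and pitfalls of deep kernel learning. *UAI*.
- Osband, I., Aslanides, J. and Cassirer, A. (2018). Randomized prior functions for deep reinforcement learning. *NeurIPS*.
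- Phan, M., Abbasi-Yadkori, Y. and Domke, J. (2019). Thompson sampling and approximate inference. *NeurIPS*.
- Riquelme, C., Tucker, G. and Snoek, J. (2018). Deep Bayesian bandits showdown. *ICLR*.
- Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics*.
- Thakur, S., Lorsung, C., Yacoby, Y., Doshi-Velez, F. and Pan, W. (2020). Uncertainty-aware (UNA) bases for deep Bayesian regression using multi-headed auxiliary networks. arXiv:2006.11695.
- van Amersfoort, J., Smith, L., Jesson, A., Key, O. and Gal, Y. (2021). On feature collapse and deep kernel learning for single forward pass uncertainty. arXiv:2102.11409.
- Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.
- Xu, P., Wen, Z., Zhao, H. and Gu, Q. (2022). Neural contextual bandits with deep representation and shallow exploration. *ICLR*.

## Appendix A. Notation and Lemmas

Write $L=\log t$ and $\gamma_b=\gamma_{1b}$. Let $\pi_a$ be the probability, given the past, of playing $a$ in episode $t$. By the strong law, each $m_a$ stays bounded, and $m_a(x)\to\mu_a(x)$ if $n_{xa}\to\infty$. In almost sure statements, constants may depend on the sample path.

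We use *Lévy's lemma* (Williams, 1991, §12.15). Let $Y_t\in\{0,1\}$ be adapted, with conditional means $\pi_t$. Almost surely, $\sum Y_t$ and $\sum\pi_t$ are either both finite or both infinite, and in the second case the ratio of their partial sums tends to one.

We bound $\min F$ by trying particular tables. Let $[f_1,\dots,f_j]$ be the table with these columns, padded with zeros. The table $[m_1,\dots,m_A]$ gives
$$\min F=O(L).\tag{4}$$
Suppose $n_b=O(L)$ for all $b\neq1$. For bounded scalars $\alpha_b,\beta_b$ and a bounded vector $f$, the tables $[m_1]$ and $[m_1,f]$ give
$$\min F\le L+\sum_{b\ne1}\|m_b-\alpha_bm_1\|_{N_b}^2+O(\log L),\tag{5}$$
$$\min F\le 2L+\sum_{b\ne1}\|m_b-\alpha_bm_1-\beta_bf\|_{N_b}^2+O(\log L).\tag{6}$$
In the other direction, every table satisfies
$$F\ge\log\det(I+G_1)+\sum_a\|m_a-\bar Q_a\|_{N_a}^2.\tag{7}$$

The main lemma says that a minimizer pays the full penalty for every direction it uses.

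**Lemma 2 (Cost of a direction).** *Fix $M\ge1$. Suppose that $N_1\succeq tL^{-M}I$, that $I\preceq N_b\preceq L^MI$ for $b\neq1$, that $\|m_a\|_2\le M$ for all $a$, and that $\|m_1\|_2\ge1/M$. There is $M'=M'(M,S,A)$ such that for $t\ge M'$, every minimizer of $F$ has rank $k\ge1$ and satisfies*
$$\log\det(I+G_1)\ge k(L-M'\log L).$$

**Lemma 3 (Rank one).** *Let $\Phi$ be a minimizer of rank one with $q:=\bar Q_1\ne0$.*

*(a) We have $Q_a=z_aq$, where the $z_a$ are independent Gaussians and $\mathbb Ez_1=1$. For some $\lambda\in(0,A]$,*
$$\mathbb Ez_a=\frac{\langle q,m_a\rangle_{N_a}}{\lambda+\|q\|_{N_a}^2},\qquad \operatorname{Var}z_a=\frac1{\lambda+\|q\|_{N_a}^2}.$$

*(b) Consider a sequence of such histories with $t\to\infty$, $N_1\succeq ctI$ for a fixed $c>0$, $m_1\to\mu_1$ and $F=O(L)$. Then $q\to\mu_1$ and*
$$F\ge L-O(1)+\sum_{b\ne1}\operatorname{dist}_{N_b}^2(m_b,\mathbb Rq).\tag{8}$$

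*(c) Suppose also that $q>0$ and that, for all $b\ne1$, we have $\gamma_b>0$, $n_b\to\infty$, $n_b=O(L)$, $N_b/n_b\to\mathrm{diag}(p)$ and $m_b\to\mu_b$. Then $\log\pi_b=-(\gamma_b^2/2+o(1))n_b$.*

**Lemma 4 (Counting).** *Let $Y_t,\pi_t$ be as in Lévy's lemma, and let $\varepsilon\in(0,1)$. Given any history at time $t_0$, the following hold with probability tending to one as $t_0\to\infty$, uniformly in that history.*

*(U) For all $t\ge t_0$, if $\pi_t\le t^{-1-\varepsilon}$ then $Y_t=0$.*

*(D) For all $t\ge2t_0$, if $\pi_s\ge t^{-1+\varepsilon}$ for all $s\in[t/2,t)$ then $\sum_{t/2\le s<t}Y_s>\log^2t$.*

*In particular, both implications almost surely hold for all large $t$.*

## Appendix B. Proof of Theorem 1

When all $\gamma_b>0$, put
$$\alpha_b=\frac{\langle\mu_b,\mu_1\rangle_p}{\|\mu_1\|_p^2},\qquad R=\sum_{b\ne1}\frac{2\|\mu_b-\alpha_b\mu_1\|_p^2}{\gamma_b^2}.$$

### B.1 Part (ii)

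Work on the event that $\Phi$ is eventually collapsed. The pair $(x,a)$ then eventually has conditional probability $p(x)\pi_a$. By Lévy's lemma, every action played infinitely often has $N_a/n_a\to\mathrm{diag}(p)$, and hence $m_a\to\mu_a$.

*One action dominates.* For two such actions, $\bar Q_a$ and $\bar Q_b$ are linearly dependent, while $\mu_a$ and $\mu_b$ are not. So (7) gives $F\ge c\min(n_a,n_b)$ eventually, for some $c>0$. By (4), the second largest action count is $O(L)$. Counts change by at most one per episode, so the leading action is eventually fixed. Call it action 1.

Lemma 3(b) now applies. We also have $q>0$, since $q$ is a multiple of a positive vector and $q\to\mu_1\geq0$ with $\mu_1\ne0$.

*Every action is played infinitely often.* Each $N_a/n_a$ has a positive definite limit, so all the $z_a$ have bounded means and variances. If $n_b$ were bounded, then $\operatorname{Var}z_b$ would be bounded below. So would $\pi_b$, contradicting Lévy's lemma.

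*Every $\gamma_b$ is positive.* We have $\mathbb Ez_b\to1-\gamma_b/\|\mu_1\|_p$, and $\operatorname{Var}z_b$ is of order $1/n_b$. If $\gamma_b\le0$, then
$$1-\pi_1\ge\tfrac12\mathbb P(z_b>1)\ge e^{-o(n_b)}=t^{-o(1)}.$$
By Lévy's lemma, this contradicts $t-n_1=O(L)$.

*The counts.* Lemma 3(c) now applies. By (U), action $b$ is eventually played only when $\gamma_b^2n_b/2\le(1+2\varepsilon)L$. If $\gamma_b^2n_b/2\le(1-2\varepsilon)L$ at a large time $t$, then $\pi_b\ge t^{-1+\varepsilon}$ throughout $[t/2,t)$, which contradicts (D). As $\varepsilon$ is arbitrary, $n_b\sim2L/\gamma_b^2$. Thus the agent locks onto action 1.

*The threshold.* By (8), $F/L\ge1+R-o(1)$. Let $f$ attain $\kappa_1$ and put $\beta_b=\langle\mu_b,f\rangle_p$. Then (6) gives $F/L\le2+R-2\kappa_1+o(1)$. Hence $\kappa_1\le1/2$. ∎

### B.2 Part (i)

Let $a=1$. Call the history at time $t$ *regular*, with parameters $\varepsilon\le\eta$, if for all $x$, all actions $a'$ and all $b\ne1$,
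$$|m_{a'}(x)-\mu_{a'}(x)|\le\varepsilon,\qquad\Big|\frac{n_{xa'}}{n_{a'}}-p(x)\Big|\le\varepsilon,\qquad\Big|\frac{\gamma_b^2n_b}{2L}-1\Big|\le\eta.\tag{9}$$

*Regular histories force collapse.* Take any sequence of regular histories with $\eta\to0$ and $t\to\infty$, and any minimizers. Pass to a subsequence on which the rank $k$ is constant and the column spaces converge to a subspace $U$. By (4) and (7), $\bar Q_1\to\mu_1$, so $\mu_1\in U$.

Extend $\mu_1/\|\mu_1\|_p$ to a $p$-orthonormal basis of $U$. Lemma 2, (7) and the definition of $\kappa_1$ give
$$\frac FL\ge k+\sum_{b\ne1}\frac{2\operatorname{dist}_p^2(\mu_b,U)}{\gamma_b^2}-o(1)\ge k+R-2(k-1)\kappa_1-o(1).$$
By (5), $F/L\le1+R+o(1)$. Thus $(k-1)(1-2\kappa_1)\le0$, and so $k=1$.

We can therefore fix $\eta<1/2$ such that all minimizers on regular histories have rank one for large $t$. Next apply Lemma 3(b,c) along sequences with $\varepsilon\to0$, using $\mu_1>0$. This lets us fix $\varepsilon$ such that, on every regular history with $t$ large, $\Phi$ is collapsed and
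$$|\log\pi_b+\gamma_b^2n_b/2|\le\eta L/4\qquad(b\ne1).\tag{10}$$

*A regular history is reachable.* Draw the infinite reward sequence of each pair in advance, and condition on sequences that obey the strong law. This does not change the law of the states or of the agent's samples given the past.

Outside the forced visits, every action has positive probability in every state. Indeed, the sampled values are either independent nondegenerate Gaussians or all zero. So for large $t_0$, with positive probability, the history at $t_0$ has
$$n_{xb}=\big\lceil2p(x)\log t_0/\gamma_b^2\big\rceil\quad(b\ne1),\qquad |n_{x1}-p(x)n_1|\le1.$$
Condition on such a history, and let $\tau$ be the first later time at which (9) fails.

*Regularity persists.* We show that $\mathbb P(\tau<\infty)\to0$ as $t_0\to\infty$. The first condition of (9) never fails, because all counts are already large.

Before $\tau$, the action is independent of the current state. The states in which $a'$ is played therefore form an initial segment of an i.i.d. sequence with law $p$. Let $W_j$ count the occurrences of $x$ among its first $j$ terms. By the strong law,
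$$\sup_j\frac{|W_j-jp(x)|}{j+n_{a'}(t_0)}\to0\quad\text{in probability as }t_0\to\infty.$$
So the second condition holds at $\tau$, except with probability $o(1)$.

For the third condition, use Lemma 4 with parameter $\eta/4$.

- If $n_b$ is too large at $\tau$, then $b$ was played at $t=\tau-1$ while $\gamma_b^2n_b/2\ge(1+\eta/2)L$. By (10), this violates (U).
- If $n_b$ is too small at $\tau$, then $(1-\eta)\log\tau>\log t_0$, so $\tau\ge2t_0$. By (10), $\pi_b\ge\tau^{-1+\eta/4}$ throughout $[\tau/2,\tau)$. This violates (D).

Hence $\tau=\infty$ with positive probability. On this event $\Phi$ stays collapsed and action 1 dominates, so part (ii) shows that the agent locks onto action 1. This holds for almost every choice of the reward sequences, which proves the claim. ∎

## Appendix C. Proof of Theorem 2

The statement about positive probability follows from Theorem 1(i). We prove the rest.

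Put $K=\Phi\Phi^\top$. After the forced visits,
$$F_a=\log\det N_a+\log\det(K+N_a^{-1})+m_a^\top(K+N_a^{-1})^{-1}m_a.$$
Reversing the sign of a negative $K_{12}$ preserves the determinants and decreases the quadratic forms, since $m_a>0$. So minimizers have $K_{12}\ge0$. We also use that the posterior covariance of $Q_a$ is at most $N_a^{-1}$.

**Step 1: in each state, one of the two counts is $O(L)$.** By (4), (7), a Gaussian tail bound and Borel–Cantelli,
$$n_{xa}(Q_a(x)-m_a(x))^2=O(L)\quad\text{almost surely}.$$
Hence there is a random $D$ such that, for large $t$, the optimal action is played in $x$ whenever both counts in $x$ are at least $DL$.

Suppose the optimal count in $x$ is at least $2DL$ at some sufficiently large time $t$. At times $s\in[t,t^2]$, the other action is then played in $x$ only if its count is below $D\log s$. State $x$ is visited of order $t^2$ times in this period, so the optimal count at $t^2$ is at least $2D\log t^2$. By induction, the suboptimal count is $O(L)$. If there is no such $t$, the optimal count is $O(L)$.

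This proves the dichotomy for the regret. Linear regret requires either $n_{11},n_{22}=O(L)$, or that one action is played $O(L)$ times in total.

**Step 2: $n_{11},n_{22}=O(L)$ has probability zero.** Work on this event. For action $a$, let $x\ne a$ be the state in which it dominates, and put $y=K_{xx}+1/n_{xa}$. Keeping only state $x$ in the determinant in (1), and splitting off the residual of the other state, gives
$$F_a\ge\log n_{xa}+\Big(\log y+\frac{m_a(x)^2}y\Big)+n_{aa}\big(\bar Q_a(a)-m_a(a)\big)^2.\tag{11}$$
The middle term is bounded below, and it diverges as $y\to0$ or $y\to\infty$. With $\bar n=\max(n_{11},n_{22})$, the identity table gives
$$\min F\le\log n_{12}+\log n_{21}+2\log\bar n+O(1).\tag{12}$$

Suppose $\bar n\to\infty$. By (11) and (12), the posterior of the pair attaining $\bar n$ concentrates at its true mean. So does the posterior of the dominant action in the same state. An optimal pair is therefore played with probability bounded below, contradicting Lévy's lemma.

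Suppose instead that $\bar n$ is bounded. By (11) and (12), $K_{11}$ and $K_{22}$ eventually stay in a compact subset of $(0,\infty)$. Put
$$r=K_{12}/\sqrt{K_{11}K_{22}}\in[0,1],\qquad\theta=\sqrt{K_{11}/K_{22}}.$$
Under the prior, the law of $Q_1(1)$ given $Q_1(2)$ is $\mathcal N(r\theta Q_1(2),K_{11}(1-r^2))$. The posterior updates this law with boundedly many observations. Moreover, $Q_1(2)$ concentrates at $\mu_1(2)$. For bounded $Q_1(2)$, the conditional posterior has mean $\theta Q_1(2)+O(1-r)$ and variance of order $1-r$.

Hence $Q_1(1)\ge\theta Q_1(2)$ with probability bounded below, and this includes the case $r=1$. Independently, the same is true of the event $\theta Q_2(2)\ge Q_2(1)$. When both occur,
$$Q_1(1)-Q_2(1)\ge\theta\big(Q_1(2)-Q_2(2)\big).$$
Ties have probability zero, so the sample then selects the optimal action in at least one state. This again contradicts Lévy's lemma.

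**Step 3: $n_2=O(L)$ implies $\kappa_1\le1/2$ almost surely.** On this event Lemma 2 applies. The identity table gives
$$\min F\le2L+O(\log L).\tag{13}$$

Consider the episodes in which $\Phi$ has rank two. Lemma 2, (7) and (13) give $\sum_a\|m_a-\bar Q_a\|_{N_a}^2=O(\log L)$. In (5), choose $\alpha_2$ to fit the state with the larger count exactly. This gives
$$F\le L+O(\min(n_{12},n_{22}))+O(\log L).$$
Since $F\ge2L-O(\log L)$, both counts are at least a constant times $L$.

Along these episodes, the optimal action is therefore chosen with probability $1-o(1)$ in each state. Because $n_{22}=O(L)$, Lévy's lemma shows that there are $O(L)$ such episodes up to time $t$, and that they contribute $o(L)$ to $n_{12}$.

All other large episodes are collapsed, by Lemma 3(b). They add to $n_{12}$ and $n_{22}$ with probabilities in the ratio $p(1):p(2)$. Therefore
$$n_{22}/p(2)\ge n_{12}/p(1)-o(L).\tag{14}$$

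The probabilities $\pi_2$ sum to $O(L)$ up to time $t$. So there is a sequence of collapsed episodes with $\pi_2=O(L/t)$. Pass to a subsequence on which $N_2/L\to\mathrm{diag}(\nu)$. Since $\pi_2\ge\frac12\mathbb P(z_2>1)$, Lemma 3(a) gives
$$\frac{\lambda+\langle q-m_2,q\rangle_{N_2}}{\sqrt{\lambda+\|q\|_{N_2}^2}}\ge\sqrt{(2-o(1))L}.$$
The left side is $O(\sqrt{n_2})$, so $\nu\ne0$. Taking limits here, and in (8) and (13), yields
$$\langle\mu_1-\mu_2,\mu_1\rangle_\nu\ge\sqrt2\,\|\mu_1\|_\nu,\qquad\operatorname{dist}_\nu^2(\mu_2,\mathbb R\mu_1)\le1.$$

Put $h_x=\mu_1(x)|\mu_1(x)-\mu_2(x)|>0$. The first inequality forces $\nu_1>0$ and $\omega:=\nu_2/\nu_1<h_1/h_2$. Together, the two inequalities give
$$\frac{\omega\det(\mu_1,\mu_2)^2}{(h_1-h_2\omega)^2}\le\frac12.$$
The left side increases with $\omega$ on $[0,h_1/h_2)$, and it equals $\kappa_1$ at $\omega=p(2)/p(1)$. By (14), $\omega\ge p(2)/p(1)$. Hence $\kappa_1\le1/2$. The case $n_1=O(L)$ is symmetric. ∎

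## Appendix D. Proofs of Theorem 3 and Proposition 1

### D.1 Theorem 3

Write $n=n_{12}$ and $k=n_{22}$. At a cost of $2\delta$ in probability, assume that the first two episodes are in state 1, and consider $t\ge3$. Call an episode *blind* if the greedy action has the same law in all visited states. Let $\pi$ be the probability that this action is 2.

**Step 1: local minimizers when $k\le1$.** Discard the row of state 2 if it is unvisited. Then $N_1\succ0$, because action 1 is tried first. Since $\|m_2\|_{N_2}^2=k\le1$, Cauchy–Schwarz gives
$$\bar w_2\bar w_2^\top\preceq C_2G_2C_2\preceq I-C_2.$$
By (3), $I-C_1\preceq\bar w_1\bar w_1^\top$, so $\Phi$ has rank at most one. If $\Phi=0$, the episode is blind and $\pi=1/2$.

Otherwise rotate so that $\Phi$ is a single column $v$ and the weights are scalars. Since $\bar w_1^2\ge1-C_1>0$, we may take $\bar w_1>0$. Put $s_a=\bar w_a^2+C_a$, so that $s_1+s_2=2$ and $s_2\le1$. Using $\bar w_2=kC_2v_2$ and $k^2=k$, the vanishing of (2) becomes
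$$v_1(n_{11}s_1+ns_2)=\tfrac12n_{11}\bar w_1,\qquad v_2(n_{21}s_1+k\bar w_2^2)=\tfrac12n_{21}\bar w_1.$$
Thus $v_1>0$, and $0<v_2\le\bar w_1/2$ if state 2 has been visited. In either case $\bar w_2\le\bar w_1/2$. The episode is blind and $\pi\le1/2$.

Suppose in addition that $t\ge128$ and $n_{11}\ge t/4$, so that $n\le3n_{11}$. Then $\Phi=0$ is not a local minimizer. Indeed, a single entry $s$ in row 1 changes $F$ by $s^2(n_{11}+n-n_{11}^2/4)+O(s^4)$, which is negative for small $s\ne0$.

The first displayed equation gives $v_1\ge\bar w_1/8$. From $\bar w_1\ge C_1n_{11}v_1/2$ we get $C_1\le64/t$. Hence $\bar w_1^2\ge1/2$ and $C_2\le128/n$. A Gaussian tail bound gives
$$\pi\le e^{-c_0n},\qquad c_0=1/3072.\tag{15}$$

**Step 2: four conditions.** Choose $t_1=t_1(\eta)\ge128$ large. Put $B=\max(t_1,3/c_0)$ and $\xi=4\delta/\eta$, and take $\delta$ small in terms of $\eta$. Let $\tau$ be the first time at which one of the following fails.

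1. $n_{11}\ge t/4$, if $t\ge t_1$.
2. $n\le BL$.
3. $k-1\le\xi(n+k)$.
4. $n_{21}+k\ge\delta t/2$, if $t\ge\delta^{-2}$.

If $t<\tau$ and $k\ge2$, then conditions 2 and 3 give
$$k\le4\xi n\le4\xi BL,\qquad\text{and so}\qquad L\ge\frac\eta{8B\delta}.\tag{16}$$
Choose $c<\eta/(8B)$. For part (i), Step 1 then covers every $t<\tau$ with $t\le e^{c/\delta}+1$.

For part (ii) we must also treat $k\ge2$. By (16) and condition 4, for small $\delta$ the time $t$ is large and satisfies $N_1\succeq tL^{-2}I$, $I\preceq N_2\preceq L^2I$ and $k\le L/2$. So Lemma 2 applies with $M=2$. The table $[m_1]$ gives $F\le\frac32L+O(\log L)$, and therefore the rank is one.

By (7), $q\in[0.4,0.6]^2$, so the episode is blind. Lemma 3(a) and (16) give $\mathbb Ez_2\le15\xi\le1/2$ and $\operatorname{Var}(z_2-z_1)\le25/n$. Thus $\pi\le1/2$ and (15) hold in this case too.

**Step 3: the conditions rarely fail.** In part (i), we consider only times up to $e^{c/\delta}+1$. We bound the probability that each condition fails at $\tau$.

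1. Each episode before $\tau$ adds to $n_{11}$ with conditional probability at least $(1-\delta)/2\ge1/3$. Azuma's inequality, summed over $t\ge t_1$, gives a bound of $\eta/4$ for large $t_1$.
2. Failure requires an increment of $n$ at some $t\ge t_1$ with $n>BL-1$. By (15), this has probability at most $\sum_{t\ge t_1}t^{-2}\le\eta/4$.
3. After the forced visits, blindness makes the states in which action 2 is played an initial segment of an i.i.d. sequence. Let $W_j$ count state 2 among its first $j$ terms. After $j$ such plays, $k-1=W_j$ and $j\le n+k$. Doob's inequality for the reverse martingale $W_j/j$ gives $\mathbb P(\sup_jW_j/j>\xi)\le\delta/\xi=\eta/4$.
4. Chernoff's bound, summed over $t\ge\delta^{-2}$, tends to zero with $\delta$. Together with the initial cost $2\delta$, it is at most $\eta/4$.

So with probability at least $1-\eta$ no condition fails. Part (i) follows from (16). In part (ii) we get $n+k=O(L)$ for all time, and hence $\mathrm{Reg}_T/T\to\delta/2$. ∎

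### D.2 Proposition 1

With $K=\Phi\Phi^\top$, the posterior precision of $Q_a$ is $K^{-1}+N_a$. After the forced visits, this gives
$$\frac1{n_{xa}+1/\lambda_0}\le\operatorname{Var}Q_a(x)\le\frac1{n_{xa}},\qquad N_a(m_a-\bar Q_a)=(K+N_a^{-1})^{-1}m_a=O(1).$$
A pair played finitely often would thus have probability bounded below, contradicting Lévy's lemma. So all counts diverge and all posteriors concentrate at the true means. In particular, the optimal count in $x$ is $(p(x)+o(1))t$, and the other counts in $x$ are $o(t)$.

A suboptimal pair is then played with probability at most $\exp(-(\Delta_{xa}^2/2-o(1))n_{xa})$. By (U), $\limsup n_{xa}/L\le2/\Delta_{xa}^2$. Multiplying by $\Delta_{xa}$ and summing proves the claim. ∎

## Appendix E. Proof of Lemmas

**Proof of Lemma 1.** The gradient of the log-determinant in (1) is $2N_a\Phi C_a$. By the envelope theorem, the gradient of the minimum is $2N_a(\Phi\bar w_a-m_a)\bar w_a^\top$. Their sum is the expectation of $2N_a(\Phi w_a-m_a)w_a^\top$, which proves (2). To obtain (3), multiply (2) on the left by $\Phi^\top$ and use $G_aC_a=I-C_a$ together with
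$$\bar w_a=\Phi^\top N_a(m_a-\bar Q_a).\tag{17}$$
∎

**Proof of Lemma 2.** Write $y\lesssim z$ if $y\le L^{M''}z$ for large $t$, with constants depending only on $M,S,A$. The table $[m_1]$ gives $F\lesssim1$. By (7), $\|m_a-\bar Q_a\|_{N_a}\lesssim1$. Hence $\|\bar Q_a\|_2\lesssim1$ and $\|\bar Q_1\|_2\ge1/(2M)$. In particular, $\Phi\ne0$.

Let $s$ be the largest singular value of $\Phi$, with right singular vector $e$. Then $s|e^\top\bar w_a|\le\|\bar Q_a\|_2$. Since $G_1\succeq\Phi^\top\Phi$, identity (3) gives
$$\frac{s^2}{1+s^2}\le e^\top(I-C_1)e\le\sum_a(e^\top\bar w_a)^2\lesssim\frac1{s^2}.$$
So $s\lesssim1$.

Rotate $\mathbb R^d$ so that $G_1=\mathrm{diag}(g_j)$. Then $g_j\lesssim t$, and exactly $k\le S$ of the $g_j$ are nonzero. The diagonal of (3) gives $\bar w_{a,j}^2\le A$ for all $a$ and $j$. Moreover,
$$\sum_jg_j\bar w_{1,j}^2=\|\bar Q_1\|_{N_1}^2\gtrsim t.$$
So some index $i$ has both $g_i\gtrsim t$ and $\bar w_{1,i}^2\gtrsim1$.

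Take $j\ne i$ with $g_j>0$, and let $b\ne1$. The bounds on the counts give $(G_b)_{jj}\lesssim g_j/t$. We have $0\preceq I-C_b\preceq I$ and $I-C_b\preceq G_b$. These facts, with Cauchy–Schwarz in (17), give
$$(I-C_b)_{ij}^2\le(I-C_b)_{jj}\lesssim g_j/t,\qquad\bar w_{b,j}^2\lesssim g_j/t.$$

Since $C_1$ is diagonal, the $(i,j)$ entry of (3) reads
$$\bar w_{1,i}\bar w_{1,j}=\sum_{b\ne1}\big((I-C_b)_{ij}-\bar w_{b,i}\bar w_{b,j}\big).$$
Hence $\bar w_{1,j}^2\lesssim g_j/t$ as well. The $(j,j)$ entry now gives
$$\frac{g_j}{1+g_j}\le\sum_a\bar w_{a,j}^2\lesssim\frac{g_j}t.$$
Thus $1+g_j\gtrsim t$ for all $k$ nonzero eigenvalues. Summing their logarithms proves the lemma. ∎

**Proof of Lemma 3.** Rotate so that $\Phi$ is a single column $v$ and the weights are scalars. Then $q=\bar w_1v$. Put $z_a=w_a/\bar w_1$ and $\lambda=\bar w_1^2$, which is at most $A$ by (3). Substituting $v=q/\bar w_1$ into the posterior gives (a).

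For (b), inequality (7) gives $\|q-m_1\|_2^2=O(L/t)$. Also,
$$\log(1+G_1)=\log\big(1+\|q\|_{N_1}^2/\lambda\big)\ge L-O(1).$$
Since $\bar Q_b\in\mathbb Rq$, inequality (8) follows from (7).

For (c), the mean of $z_b$ tends to $1-\gamma_b/\|\mu_1\|_p<1$, and its variance is $(1+o(1))/(n_b\|\mu_1\|_p^2)$. The variance of $z_1$ is $O(1/t)$, which is negligible in comparison. Eventually every $z_a$ is at most $1$ with probability at least $1/2$, so
$$2^{1-A}\,\mathbb P(z_b>1)\le\pi_b\le\mathbb P(z_b>z_1).$$
Both sides have logarithm $-(\gamma_b^2/2+o(1))n_b$. ∎

**Proof of Lemma 4.** Statement (U) fails with probability at most $\sum_{t\ge t_0}t^{-1-\varepsilon}$.

For (D), the conditional mean of $e^{-Y_s}$ is at most $e^{-\pi_s/2}$. So the partial products of $e^{\pi_s/2-Y_s}$ form a supermartingale. The interval $[t/2,t)$ contains at least $t/3$ integers. By Markov's inequality, (D) fails at $t$ with probability at most $\exp(\log^2t-t^\varepsilon/6)$.

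Both series converge, so their tails vanish as $t_0\to\infty$. The last assertion follows from Borel–Cantelli. ∎
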